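# Using graded parallel circuits to ride out cascades in the DC power flow model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much capacity a transmission network needs in order to survive cascading line failures without real-time control. We use the DC power flow model with fixed injections, and allow each line to be replaced by circuits whose reactances and capacities we choose. For any network with $m$ lines we give an explicit design that multiplies capacity by $\lceil\log_2(m+1)\rceil+1$. It loses no demand in any damage scenario where the demands can be routed as an ordinary network flow within the original capacities, whatever the order in which overloaded circuits trip. In the worst case a factor $\Omega(\log m)$ is necessary, even with optimal centralized switching. If no circuit may be overloaded, the worst-case factor is $\Theta(\sqrt m)$. When loads and generators respond to their own phase angles, a similar design loses nearly the minimum amount of demand in every scenario.

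## 1 Motivation

The operator of a power grid cannot choose the routes that power takes. When some lines are damaged, the new flows may overload other lines, which then trip. The resulting cascade can black out a network that had enough capacity to serve every customer.

Bienstock and Mattia [5] proposed two models for investing against this risk. In the first, no damage scenario may cause an overload. In the second, cascades are allowed, and the network must ride them out with no intervention. They solved both models by integer programming, for an explicit list of scenarios. They also showed by example that cut conditions do not ensure feasibility, that a scenario need not dominate its subsets, and that strengthening a line can turn survival into failure.

A basic question lies behind these models. Imagine an ideal operator who sees the damage and can route power at will. *How much more capacity does an uncontrolled network need in order to do as well as this operator in every scenario?* We determine the worst-case answer for both models, up to constant factors, for designs that replace each line by a passive network of circuits. The two answers differ exponentially.

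### 1.1 Power flows and network flows

A *network* is a multigraph in which every edge $e$ has a reactance $x_e>0$ and a capacity $u_e>0$. We orient the edges arbitrarily. For a vector $\theta$ of node angles, $\nabla_e\theta$ is the angle at the tail of $e$ minus the angle at its head.

Let $b$ be a vector of injections, positive at generators and negative at loads. A *$b$-flow* is a vector $p$ on the edges with net outflow $b_v$ at every node $v$. If a $b$-flow exists, then exactly one $b$-flow satisfies

$$x_ep_e=\nabla_e\theta\quad\text{for all } e \tag{1}$$

for some $\theta$. This is the (DC) *power flow*. Its *energy* is $\mathcal E=\sum_e x_ep_e^2$. The following facts are standard; see [8], [9].

**Lemma 1.1** *The power flow minimizes $\sum_e x_ep_e^2$ over all $b$-flows. If $p$ is the power flow of a network $H$, and $H-F$ still has a $b$-flow, then*

$$\mathcal E(H-F)\ \ge\ \mathcal E(H)+\sum_{e\in F}x_ep_e^2 .$$

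*Proof.* For every $b$-flow $p$ and every $\theta$ we have $b^T\theta=\sum_e p_e\nabla_e\theta$. Hence

$$\sum_e x_ep_e^2-\Big(2b^T\theta-\sum_e\frac{(\nabla_e\theta)^2}{x_e}\Big)=\sum_e\frac{(x_ep_e-\nabla_e\theta)^2}{x_e}\ \ge\ 0,$$

with equality under (1). So $\mathcal E$ is both the minimum of the first sum and the maximum of the expression in parentheses. Now evaluate that expression for $H-F$ at the angles of $H$. ■

Throughout, $G$ is the given network. Its $m$ edges are called *lines*. A *scenario* is a pair $(S,b)$, where $S$ is a set of damaged lines. A *routing* of the scenario is a $b$-flow $\varphi$ with $\varphi_e=0$ on $S$ and $|\varphi_e|\le u_e$ on all lines; it need not satisfy (1). The scenario is *routable* if it has a routing. These are the scenarios that the ideal operator survives.

### 1.2 Designs and cascades

**Definition 1.2** A *design* $H$ replaces each line $e$ by a *device*. This is a connected network containing the two ends of $e$. Its other nodes, if any, have zero injection and belong to no other device. The edges of a device are called *circuits*, and $A_e$ denotes the sum of their capacities. The *overhead* of $H$ is $\max_e A_e/u_e$.

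We write $H-S$ for $H$ without the circuits of the lines in $S$. A circuit is *overloaded* if the absolute value of its flow exceeds its capacity.

**Procedure 1.3** *CASCADE WITH ARBITRARY TIMING*

**Input:** a design $H$ and a scenario $(S,b)$.
**Initialize:** $H^0=H$.
**For** $r=0,1,\ldots$ **do**

1. If $H^r$ has no $b$-flow, STOP: demand has been lost.
2. Let $p^r$ be the power flow in $H^r$.
3. Obtain $H^{r+1}$ by deleting any set of circuits overloaded by $p^r$ (these *trip*), and any set of circuits belonging to lines of $S$.

An adversary makes the choices in Step 3, so it controls the timing of both the relays and the damage. The procedure covers the random tripping rule of [6] as described in [5]. It also covers the thermal memory rule of [5], where a circuit trips when $s^r=\alpha|p^r|+(1-\alpha)s^{r-1}$ first exceeds its capacity. Starting from a feasible state, that can happen only in a round in which the circuit is overloaded.

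**Definition 1.4** The design $H$ *avoids overloads* in $(S,b)$ if $H-S$ has a power flow that overloads no circuit. It *rides out* $(S,b)$ if no run of Procedure 1.3 stops in Step 1.

There are finitely many circuits. So if $H$ rides out a scenario and overloads do not persist forever without a trip, the cascade ends with all demand served and all flows within capacity.

### 1.3 This paper

We prove the following. Items (a)–(c) use the DC model with injections held fixed during the cascade.

**(a)** Avoiding overloads in all routable scenarios takes overhead $\Theta(\sqrt m)$ in the worst case (Theorem 2.1).

**(b)** Every network has a design with overhead $\lceil\log_2(m+1)\rceil+1$ that rides out all routable scenarios (Theorem 3.4). The device for line $e$ is a set of parallel circuits that depends only on $u_e$ and $m$. No scenarios have to be listed or simulated.

**(c)** On the complete graph with unit capacities, every design that rides out all routable scenarios has overhead $\Omega(\log m)$ (Theorem 3.7). This remains true if the injections are known at design time and an operator chooses which circuits to open.

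**(d)** Suppose that loads and generators reversibly reduce their power when their own angles reach fixed limits. Then, for any $\varepsilon,\delta>0$, one design loses at most $(1+\varepsilon)(\ell^*+\delta)$ demand in every scenario, where $\ell^*$ is the loss of the ideal operator (Theorem 4.2). For fixed $\varepsilon$ its overhead is logarithmic in $m\max_e u_e/\delta$. This result also holds for lossless AC flows with fixed voltage magnitudes.

Our designs add parallel edges and choose reactances. Both investments are mentioned in [5], but the optimization there changes capacities only. In (b) the reactances on one line span a range of order $m$, and no limit is placed on angle differences. We do not model transients or voltage collapse.

### 1.4 Prior work

The nonmonotone and nonlocal behavior of DC cascades is studied in [3], [5] and [15]. Proposed remedies include load shedding [2], [4], controlled tripping [14], and partitions that localize failures [11]. On a given network, the maximum demand that can be served by switching lines off is hard to approximate within any constant factor [12]. We know of no earlier passive design with a guarantee like (b), and of no lower bound like (c).

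Ba and Savla [1] show that an operator who can lower susceptances continuously, down to zero, can realize any acyclic network flow. They also analyze, for parallel networks, a local controller that lowers the susceptance of an overloaded line.

Goranci, Henzinger, Räcke and Sricharan [10] prove that every network has a single choice of reactances whose power flows are within a factor $O(\log n)$ of optimal congestion, where $n$ is the number of nodes. Their result concerns the undamaged network. By (a), it cannot extend to all damage sets. By (b), a logarithmic factor is recovered if circuits may trip.

The proof of (b) adapts an idea from maximum flow algorithms. Christiano et al. [8] raise the resistance of congested edges and track the growth of the energy. Ene and Vladu [9] compare that growth with the growth of the total resistance, and inequality (4) below is a form of their invariant. Our contribution in (b) is a fixed network whose own failures carry out such a computation, under any timing. A related idea in mechanics is to obtain a ductile structure from brittle "waiting elements" [7].

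## 2 The first model

We begin with the requirement that no circuit be overloaded. It is expensive even when all reactances can be chosen.

**Theorem 2.1** *Every network has a design with overhead $\sqrt m$ that avoids overloads in all routable scenarios. For infinitely many $m$ there is a network with $m$ lines, and a fixed $b$, such that avoiding overloads in all routable scenarios $(S,b)$ requires overhead at least $\sqrt m/6$.*

*Proof.* Give line $e$ one circuit, of reactance $1/u_e^2$ and capacity $\sqrt m\,u_e$. A routing has energy at most $m$, so Lemma 1.1 gives $(p_e/u_e)^2\le m$.

For the lower bound, take $k\ge2$ disjoint paths $Q_1,\ldots,Q_k$, each with $k$ lines of capacity 1. Add nodes $s,t,a,a'$, and join each of them to every path node by a line of capacity $k$. Then $m=5k^2+4k\le9k^2$. The vector $b$ sends $k$ units from $s$ to $t$.

Given a design, let $e=\{v,v'\}$ be the path line whose device has the smallest effective reactance, say $x$. We may assume that $e\in Q_1$. Damage all lines except the following:

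- the line $e$ and the lines $sv$, $v't$, $va$, $v'a'$;
- for each $i\ge2$, the path $Q_i$ and the lines joining its first node to $a$ and its last node to $a'$.

This scenario is routable, with one unit on $e$ and one on each surviving path. The part of the network parallel to $e$ has effective reactance at least $kx/(k-1)>x$. So the device of $e$ carries more than $k/2$, and $A_e>k/2\ge\sqrt m/6$. ■

## 3 The second model

We now let the cascade run.

### 3.1 An example

Join $s$ to $t$ by one direct line and by $k$ disjoint paths of $k$ lines each. All reactances and capacities are 1, and $k+1$ units must go from $s$ to $t$. This is routable. However, the direct line draws half of the flow and trips. Each path then carries $1+1/k$, and the whole demand is lost.

Had the direct line raised its reactance to $k$, it would have carried exactly one unit, and nothing else would have tripped. The right reactance depends on the scenario. We therefore build a line whose reactance rises in geometric steps for as long as it is overloaded.

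### 3.2 Ladders

Fix $\varepsilon>0$ and write $\lambda=1+\varepsilon$.

**Definition 3.1** An *$(x,u,N)$-ladder* consists of $N\ge1$ parallel circuits. For $1\le j<N$, circuit $j$ has reactance $x\lambda^j/\varepsilon$ and capacity $\varepsilon u$. Circuit $N$, the *last circuit*, has reactance $x\lambda^{N-1}$ and capacity $\lambda u$.

The total capacity is $(1+\varepsilon N)u$. For every $j\le N$, circuit $j$ is overloaded exactly when the angle difference across the ladder exceeds $xu\lambda^j$. Since

$$\frac{\varepsilon}{x\lambda^j}=\frac1{x\lambda^{j-1}}-\frac1{x\lambda^j},$$

circuits $j,\ldots,N$ together have reactance $x\lambda^{j-1}$. In particular, the intact ladder has reactance $x$.

**Lemma 3.2** *Delete a set $J\subseteq\{1,\ldots,N-1\}$ of circuits from an $(x,u,N)$-ladder.*

*(i) The remaining circuits have combined reactance at most $x+\varepsilon x\sum_{j\in J}\lambda^{j-1}$.*

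*(ii) If none of them is overloaded, they carry at most $\lambda u$ in total.*

*Proof.* (i) Delete the circuits of $J$ in increasing order. Let $C$ be the conductance (inverse reactance) left just after circuit $j$ is deleted. Circuits $j+1,\ldots,N$ are still present, so $C\ge1/(x\lambda^j)$. The deletion raised the reactance by

$$\frac1C-\frac1{C+\varepsilon/(x\lambda^j)}.$$

This is decreasing in $C$, so it is at most $x\lambda^j-x\lambda^{j-1}=\varepsilon x\lambda^{j-1}$.

(ii) Let $j$ be the smallest remaining index. The angle difference is at most $xu\lambda^j$, and the combined reactance is at least $x\lambda^{j-1}$. ■

### 3.3 Why every cascade stops

Each trip raises the energy of the power flow. It also raises the energy of a fixed routing, but by a smaller amount. The power flow has minimum energy, so this can happen only a limited number of times.

In the next theorem the values $x_e$ need not be the original reactances of $G$.

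**Theorem 3.3** *Suppose that the device of each line $e$ consists of an $(x_e,u_e,N_e)$-ladder and any number of other parallel circuits. Put $w_e=x_eu_e^2$. Let $\varphi$ be a routing of $(S,b)$, and let*

$$\Delta=\sum_e x_e\varphi_e^2-\mathcal E(H).$$

*Assume that*

$$\varepsilon w_e(\lambda^{N_e}-1)\ \ge\ \Delta\qquad\text{for all } e\notin S. \tag{2}$$

*Then in every run of Procedure 1.3, no last circuit of a line outside $S$ is ever overloaded. Hence $H$ rides out $(S,b)$. At most $\Delta/(\varepsilon^2\min_e w_e)$ ladder circuits trip on lines outside $S$.*

*Proof.* Give circuit $j$ of the ladder of $e$ the *weight* $\varepsilon w_e\lambda^{j-1}$. Consider a round $r$ such that no last circuit outside $S$ was overloaded in an earlier round. All these last circuits are present in $H^r$, so $H^r$ has a $b$-flow. Let $T$ be the total weight of the ladder circuits that have tripped so far on lines outside $S$.

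When circuit $j<N_e$ of line $e$ trips, its reactance times its squared flow exceeds

$$\frac{x_e\lambda^j}{\varepsilon}(\varepsilon u_e)^2=\varepsilon w_e\lambda^j,$$

which is $\lambda$ times its weight. Apply Lemma 1.1 in each round, and drop the nonnegative terms of all other deleted circuits. This gives

$$\mathcal E(H^r)\ \ge\ \mathcal E(H)+\lambda T, \tag{3}$$

with strict inequality if $T>0$.

Next, send $\varphi_e$ through what remains of the ladder of each $e\notin S$, split in proportion to conductance. By Lemma 1.1, Lemma 3.2(i) and $|\varphi_e|\le u_e$,

$$\mathcal E(H^r)\ \le\ \sum_e x_e\varphi_e^2+T.$$

Together with (3), this yields

$$\varepsilon T\le\Delta,\qquad\text{strictly if } T>0. \tag{4}$$

Suppose now that the last circuit of some $e\notin S$ is overloaded in round $r$, and write $N=N_e$. For the purpose of the proof, replace this circuit by two parallel circuits of reactances $x_e\lambda^N/\varepsilon$ and $x_e\lambda^N$. No angle or energy changes, and the ladder of $e$ is now part of an $(x_e,u_e,N+1)$-ladder.

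The angle difference across $e$ exceeds $x_eu_e\lambda^N$. So every remaining circuit of index at most $N$ in the longer ladder is overloaded. Trip them all. Circuit $N+1$ is still present, so the derivation of (4) applies to the resulting network. But now

$$T\ \ge\ \sum_{j=1}^N\varepsilon w_e\lambda^{j-1}=w_e(\lambda^N-1)>0,$$

and (4) contradicts (2).

By induction on $r$, no last circuit outside $S$ is ever overloaded. The bound on the number of trips follows from (4), since every weight is at least $\varepsilon\min_e w_e$. ■

Our main result is the case of equal $w_e$.

**Theorem 3.4** *Let $G$ be any network with $m$ lines, let $w>0$, and let $N=\lceil\log_{1+\varepsilon}(1+m/\varepsilon)\rceil$. Replace each line $e$ by a $(w/u_e^2,u_e,N)$-ladder. Then the design rides out every routable scenario, and at the end of the cascade each undamaged ladder carries at most $(1+\varepsilon)u_e$. Both statements remain true if the original lines are left in service in parallel with the ladders.*

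*For $\varepsilon=1$, each ladder has $N=\lceil\log_2(m+1)\rceil$ circuits and total capacity $(N+1)u_e$, and at most $m$ ladder circuits trip on undamaged lines.*

*Proof.* Here $w_e=w$ for all $e$, and $\Delta\le mw$ for every routing. So (2) holds. Apply Theorem 3.3 and Lemma 3.2(ii). ■

For the 409-line network of [5], this means nine circuits per line. If the original lines are kept, then as $w\to\infty$ the flows of the intact design tend to those of $G$. The ladders then matter only after a failure.

Routability is preserved when a capacity is raised or when $S$ is replaced by a subset. So the guarantee has the monotonicity and dominance properties that fail in the examples of [5].

**Changing injections.** Take $\varepsilon=1$, and suppose that $b$ changes $q-1$ times during the cascade, with $(S,b)$ always routable. In a phase with constant $b$ that starts at tripped weight $T_0$, the proof above gives $2(T-T_0)\le mw+T$. So $mw+T$ at most doubles in each phase. An overloaded last circuit would then give $2^N-1<(2^q-1)m$. Thus $N=\lceil\log_2m\rceil+q$ circuits suffice.

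### 3.4 Two consequences

If damage can be repaired by a local rerouting, then neither the design nor the number of trips depends on the size of the network.

**Corollary 3.5** *Let $x_e$ be the original reactances, and suppose that the numbers $x_eu_e^2$ lie within a factor $\kappa$ of each other. Let $k\ge1$, $\varepsilon=1$ and $N=\lceil\log_2(4\kappa k+1)\rceil$. Replace each line by an $(x_e,u_e,N)$-ladder.*

*Suppose that the power flow $p$ of $G$ for $b$ is within capacities, and that some routing of $(S,b)$ differs from $p$ on at most $k$ lines. Then the design rides out $(S,b)$, and at most $4\kappa k$ circuits trip on undamaged lines.*

*Proof.* The intact design has the same energy as $G$. For the given routing $\varphi$, the vector $\varphi-p$ is a circulation, so (1) gives $\sum_e x_ep_e(\varphi_e-p_e)=0$. Therefore

$$\Delta=\sum_e x_e(\varphi_e-p_e)^2\le4k\max_e w_e\le4\kappa k\min_e w_e.$$

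Apply Theorem 3.3. ■

Next, suppose that capacity on line $e$ costs $c_e\ge0$ per unit, so that a design costs $\sum_e c_eA_e$. Lines may also be left unbuilt.

**Corollary 3.6** *Given an explicit list of scenarios, the cheapest design that rides out all of them can be approximated in polynomial time within a factor $\lceil\log_2(m+1)\rceil+1$.*

*Proof.* Solve the linear program that minimizes $\sum_e c_eu_e$ over $u\ge0$, subject to every listed scenario being routable. Apply Theorem 3.4 with $\varepsilon=1$ to the lines with $u_e>0$.

Now take any design that rides out the scenarios. Once all circuits of $S$ are deleted and the cascade has ended, the device of $e$ carries at most $A_e$. So $(A_e)$ is feasible for the linear program, whose value is therefore a lower bound on the cost. ■

### 3.5 Why the logarithm is needed

The following bound allows arbitrary devices, a different one on every line, and any choice of circuits to open.

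**Theorem 3.7** *Let $G$ be the complete graph on $n\ge16$ nodes with unit capacities. Fix two nodes $s,t$, and let $L=\lfloor\frac14\log_2n\rfloor$. Let $H$ be any design in which the average of the $A_e$ is at most $\Lambda$. Then there is a set $S$ of lines such that*

*(i) $L$ units can be routed from $s$ to $t$ in $G-S$, and*

*(ii) in every subnetwork of $H-S$, every power flow from $s$ to $t$ that overloads no circuit has value at most $24\Lambda$.*

*In particular, serving a fraction $\mu$ of this demand in all routable scenarios requires overhead at least $\mu L/24$, which is $\Omega(\mu\log m)$.*

To see the idea, suppose first that all devices are identical. Let $\Gamma_1$ be a line, and let $\Gamma_h$ be a line in parallel with a series of two copies of $\Gamma_{h-1}$. Then $h$ units can be routed through $\Gamma_h$. In a power flow, one of the two copies sees at most half of the angle difference. Descending into that copy repeatedly, we find a cut of $h$ lines whose angle differences decrease geometrically. A circuit is useful at only one scale of angle difference, so the whole cut carries at most a constant times the capacity of one device.

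A general design can tune different lines to different scales. We will use the damage to wire the lines together in an order that defeats the tuning.

**Notation 3.8** For a circuit $i$ with reactance $x_i$ and capacity $a_i$, let $z_i=x_ia_i$. For a line $e$ and $y\ge0$, let

$$M_e(y)=\sum_i a_i\,\frac{y}{y+z_i},$$

where the sum is over the circuits of its device. The function $M_e$ is continuous and increasing, with $M_e(0)=0$ and $M_e\le A_e$.

**Lemma 3.9** *Suppose that a subnetwork of the device of $e$ carries a power flow of value $F\ge0$ between the ends of $e$, with no overload. Let $y$ be the absolute angle difference between the ends. Then*

$$F\le6\,\big(M_e(y)-M_e(y/2)\big).$$

*Proof.* We may assume that $F>0$, so $y>0$. The energy of the flow is $Fy=\sum_i(\nabla_i\theta)^2/x_i$, summed over the circuits present. For each of them, $|\nabla_i\theta|\le y$ by the maximum principle, and $|\nabla_i\theta|\le z_i$ because there is no overload. Hence

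$$F\le\sum_i a_i\min\{y/z_i,\ z_i/y\}.$$

With $\rho=y/z_i$, circuit $i$ contributes $a_i\rho/((1+\rho)(2+\rho))$ to $M_e(y)-M_e(y/2)$. This is at least $a_i\min\{\rho,1/\rho\}/6$. ■

*Proof of Theorem 3.7.* For $h\ge1$ and $i\ge0$ define

$$\nu(1,i)=1,\qquad \nu(h,i)=1+2\sum_{j=0}^i\nu(h-1,j)\quad(h\ge2).$$

By induction, $\nu(h,i)\le4^{h-1}2^i$. Put $\nu=\nu(L,L)\le8^L/4$, and note that $n\ge16^L\ge8\nu$.

**A matching.** Call a line *light* if $A_e\le2\Lambda$. More than $n(n-1)/4$ lines are light. Take a maximal matching of light lines that avoids $s$ and $t$. If it had fewer than $\nu$ lines, some set of at most $2\nu$ nodes would meet every light line. There would then be at most $2\nu(n-1)\le n(n-1)/4$ light lines, a contradiction. So there is a matching $P^*$ of $\nu$ light lines that avoids $s$ and $t$.

**The construction.** Let $\eta=2\Lambda/L$, and define

$$\tau_j(e)=\sup\{y\ge0: M_e(y)\le j\eta\}\in[0,\infty].$$

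Then $M_e(y)\le j\eta$ if and only if $y\le\tau_j(e)$. A *connector* between two nodes consists of $L$ paths of two lines each. Its $L$ middle nodes are used for nothing else.

For $P\subseteq P^*$ with $|P|=\nu(h,i)$ we define a network $\Gamma(h,i,P)$ with two terminals. If $h=1$, it is the single line of $P$.

If $h\ge2$, do the following for $j=0,\ldots,i$ in turn. Among the lines of $P$ not yet taken, take the $2\nu(h-1,j)$ with the largest values of $\tau_j$, and split them into two equal sets $P_j,P_j'$. Exactly one line $e$ is left, which we call the *root*. It satisfies

$$\tau_j(e)\le\tau_j(f)\qquad\text{for all } j\le i\text{ and } f\in P_j\cup P_j'. \tag{5}$$

The terminals of $\Gamma(h,i,P)$ are the ends of $e$. In parallel with $e$ we place a *chain*. It consists of the $2(i+1)$ networks $\Gamma(h-1,j,P_j)$ and $\Gamma(h-1,j,P_j')$ in series, joined to each other and to the terminals by connectors.

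Build $\Gamma(L,L,P^*)$, and join its terminals to $s$ and $t$ by two more connectors. The construction uses $\nu$ networks $\Gamma(\cdot)$ in all, one for each line of $P^*$. Every connector immediately precedes or follows one of them in series, so there are at most $2\nu$ connectors. The number of nodes is at most $2+2\nu(1+L)\le16^L$, so the construction fits in $G$.

Let $S$ consist of all unused lines. By induction, $h$ units can be routed through $\Gamma(h,i,P)$ for $h\le L$: one on the root and $h-1$ on the chain. This proves (i).

For (ii), fix a power flow from $s$ to $t$, with no overload, in a subnetwork of $H-S$.

**Claim:** Let $y$ be the absolute angle difference between the terminals of one of the networks $\Gamma(h,i,P)$. If $M_f(y)\le i\eta$ for all $f\in P$, then the flow through this network has absolute value at most $6\eta(i+h)$.

*Proof of the claim.* For $h=1$ this follows from Lemma 3.9. Let $h\ge2$, let $e$ be the root, and put $j=\lceil M_e(y/2)/\eta\rceil$. Then $0\le j\le i$. By Lemma 3.9, the root carries at most $6\eta(i-j+1)$.

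It remains to show that the chain carries at most $6\eta(j+h-1)$. We may assume that its flow $F$ is nonzero. Every piece of the chain carries $F$, and $F$ times the angle drop across a piece is the energy of that piece. So all the drops have the same sign, and their absolute values sum to $y$. One of $\Gamma(h-1,j,P_j)$ and $\Gamma(h-1,j,P_j')$ therefore has absolute angle difference $y'\le y/2$.

By the choice of $j$ we have $y/2\le\tau_j(e)$. By (5), $M_f(y')\le j\eta$ for every $f\in P_j\cup P_j'$. The inductive hypothesis gives $|F|\le6\eta(j+h-1)$. This proves the claim.

The lines of $P^*$ are light, so $M_f\le2\Lambda=L\eta$ for all of them. The claim thus applies to $\Gamma(L,L,P^*)$, and bounds the flow by $12\eta L=24\Lambda$. ■

The network that survives the damage is series-parallel. If all lines must receive the same device, the proof gives an $\Omega(\log m)$ bound on that network itself, with no damage.

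## 4 When demand must be lost

If a scenario is not routable, the ideal operator also loses demand, and we would like to lose little more. In this section a positive $b_v$ is the capacity of a generator, and a negative $b_v$ is minus the demand of a load. The entries of $b$ need not sum to zero.

Let $\ell^*(S,b)$ be the least unserved demand over all flows $\varphi$ in $G-S$ with $|\varphi_e|\le u_e$ whose injection at each node $v$ lies between $0$ and $b_v$. The ideal operator may thus redispatch generation as well as reroute flow.

Under arbitrary relay timing, it is not enough to shed demand only when the network splits. Take a path of unit-capacity lines whose $2k$ inner nodes have injections $+1,-1,\ldots,+1,-1$. Put a generator of size $J$ at the first end and a load of size $J$ at the other, where $J$ exceeds the overhead. Then $\ell^*\le J$. While the path is connected, every device carries at least $J$ and so contains an overloaded circuit. The adversary can bring each device to one trip from disconnection, and then disconnect all of them in the same round. The loss is $J+k$.

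### 4.1 A local response at the nodes

We use an idealized form of angle droop [13]. Fix $0<\Theta\le\pi/2$. Angles are measured against a common reference and lie in $[0,\Theta]$. The actual injection $\beta_v$ equals $b_v$, with two exceptions:

- a generator with $\theta_v=\Theta$ may have any $\beta_v\in[0,b_v]$;
- a load with $\theta_v=0$ may have any $\beta_v\in[b_v,0]$.

Each circuit $i$ obeys $x_ip_i=\sigma(\nabla_i\theta)$. Here $\sigma(y)=y$ in the DC model, and $\sigma(y)=\sin y$ in the lossless AC model with unit voltage magnitudes. An *equilibrium* is a triple $(\theta,p,\beta)$ that satisfies these conditions, where $p$ is a $\beta$-flow. Its *loss* is

$$\ell=\sum_{v:\,b_v<0}(\beta_v-b_v).$$

We replace Steps 1 and 2 of Procedure 1.3 by the choice of any equilibrium of $H^r$. The response is reversible: demand shed in one round may be served in the next.

Let $\Psi(y)=\int_0^y\sigma$, which is $y^2/2$ or $1-\cos y$. For $|y|\le\pi/2$, both functions are convex and satisfy

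$$\Psi(y)\le y\,\sigma(y),\qquad\Psi(y)\ge\tfrac12\sigma(y)^2,\qquad\Psi(y)\ge\tfrac14y^2. \tag{6}$$

The role of the energy is played by

$$Z(H)=\max_{0\le\theta\le\Theta}\Big\{\sum_v b_v(\theta_v-\Theta)-\sum_{i}\frac{\Psi(\nabla_i\theta)}{x_i}\Big\}. \tag{7}$$

**Lemma 4.1** *The angle vectors of the equilibria are exactly the maximizers in (7). In particular, an equilibrium exists. Every equilibrium satisfies $\Theta\ell\le Z(H)$.*

*Proof.* The objective is concave on the box. Its partial derivative in $\theta_v$ is $b_v-\beta_v$, where $\beta_v$ is the net outflow at $v$ induced by $\theta$. So $\theta$ is optimal if and only if $\beta_v<b_v$ implies $\theta_v=\Theta$, and $\beta_v>b_v$ implies $\theta_v=0$.

Every equilibrium meets these conditions. Conversely, a node at angle $\Theta$ has $\beta_v\ge0$, and a node at angle $0$ has $\beta_v\le0$. So a maximizer departs from $b$ only in the two permitted ways.

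At an equilibrium, $\sum_v\beta_v=0$, and therefore

$$\sum_v b_v(\theta_v-\Theta)=\sum_v(b_v-\beta_v)(\theta_v-\Theta)+\beta^T\theta=\Theta\ell+\sum_i p_i\nabla_i\theta.$$

The first inequality in (6) now gives $Z(H)\ge\Theta\ell$. ■

### 4.2 The design

Given $\varepsilon,\delta>0$, put

$$w=\delta\Theta/m,\qquad\gamma=\sqrt{2(1+1/\varepsilon)}.$$

Let $K_e$ be the least nonnegative integer with $2^{K_e}\ge mu_e/\delta$. Replace line $e$ by parallel circuits $j=0,\ldots,K_e$, where circuit $j$ has reactance $w2^j/u_e^2$ and capacity $\gamma u_e$.

**Theorem 4.2** *Assume the node response of Section 4.1, with either flow law. For this design, in every scenario $(S,b)$ and in every round of every cascade,*

$$\ell\ \le\ (1+\varepsilon)\big(\ell^*(S,b)+\delta\big).$$

*Proof.* Circuit $K_e$ carries at most $\Theta u_e^2/(w2^{K_e})\le u_e$, so it never trips. Fix a round $r$ and write $Z=Z(H^r)$. Give circuit $j$ the weight $w2^j$, and let $T$ be the total weight of the circuits tripped so far on lines outside $S$.

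Evaluate (7) for each network of the cascade at the angles of the preceding one. This shows that deleting a set of circuits raises the maximum by at least the sum of their terms $\Psi(\nabla_i\theta)/x_i$. By (6), such a term is at least $x_ip_i^2/2$. For a tripped circuit, this is at least $\gamma^2/2$ times its weight. Since $Z(H^0)\ge0$,

$$Z\ \ge\ (1+1/\varepsilon)\,T. \tag{8}$$

Let $\varphi$ be a flow that attains $\ell^*$, with injections $\beta^*$. For every $\theta$ in the box,

$$\sum_v b_v(\theta_v-\Theta)=\sum_v(b_v-\beta_v^*)(\theta_v-\Theta)+\sum_{e\notin S}\varphi_e\nabla_e\theta\ \le\ \Theta\ell^*+\sum_{e\notin S}u_e|\nabla_e\theta|.$$

For $e\notin S$, let $j_e$ be the smallest index of a surviving circuit, and let $x$ be its reactance. By (6),

$$u_e|\nabla_e\theta|-\frac{\Psi(\nabla_e\theta)}{x}\ \le\ \max_{y\ge0}\Big\{u_ey-\frac{y^2}{4x}\Big\}=xu_e^2=w2^{j_e}.$$

Circuits $0,\ldots,j_e-1$ have all tripped, and their weights sum to $w2^{j_e}-w$. Hence $\sum_{e\notin S}w2^{j_e}\le mw+T$. Dropping all other circuits from (7) and using (8), we get

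$$Z\ \le\ \Theta\ell^*+mw+T\ \le\ \Theta(\ell^*+\delta)+\frac{\varepsilon}{1+\varepsilon}Z.$$

So $Z\le(1+\varepsilon)\Theta(\ell^*+\delta)$, and Lemma 4.1 completes the proof. ■

Suppose that the total demand is $D$. An acyclic optimal flow carries at most $D$ on any line, so we may assume that $u_e\le D$. With $\delta=D/m$ and $\varepsilon\le1$, the overhead is $O(\varepsilon^{-1/2}\log m)$. Whenever the ideal operator can serve a fraction $\mu$ of the demand, the network then serves a fraction at least

$$1-(1+\varepsilon)(1-\mu+1/m)$$

in every round. In the DC model, Theorem 3.7 shows that the factor $\log m$ is needed here too.

## 5 The real-time problem

Bienstock and Mattia close [5] with the problem of arresting a cascade by turning lines off. They point out that it is computationally hard, and that the necessary information may not be centrally available in time.

On the networks of Theorem 3.4, a routable scenario needs neither computation nor communication. Opening overloaded circuits in any order reaches a feasible state with no loss. By Theorem 3.7, an operator with full information and unlimited computing power could lower the worst-case overhead by only a constant factor through switching.

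Two questions remain open. First, our guarantee costs one more circuit for each change of the injections, so it does not cover rules that redispatch in every round, such as the one in [5]. We do not know whether polylogarithmic overhead suffices when routable injections may change arbitrarily often and circuits are never reclosed. Second, we do not know whether Theorem 4.2 has an analogue for the full AC model, with losses and variable voltage magnitudes.
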